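# On the universality of the facets of a production planning model with identical items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single-period production planning model PI of Miller, Nemhauser, and Savelsbergh when all items have the same setup time and the same demand. This case is polynomially solvable, and for positive setup and holding costs three explicit families of inequalities solve it by linear programming. We ask how complicated its other facets can be. We give one sequence of instances, with data polynomial in an even integer $t$, in which every rational polytope $Q$ occurs: once $t$ exceeds a polynomial in the encoding length of $Q$, the valid inequalities tight at a suitable point form a cone linearly isomorphic to the cone over $Q$. Consequently it is $\mathcal{NP}$-complete to decide whether one facet cuts off two given points, and $\#\mathcal P$-hard to count the facets violated by a given point. With $P$ items, some facets of these instances need integer coefficients of size $2^{\Theta(P\log P)}$. The universality and hardness results also hold with zero setup times and two demand values, and there every facet involved is needed for positive costs.

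**Key words.** mixed integer programming – production planning – polyhedral combinatorics – setup times – universality

## 1. Introduction

Constant data often turn a hard mixed integer set into one with a simple convex hull. The best known example is the single-node fixed charge set, whose nontrivial facets are flow cover inequalities when all arcs have the same capacity (Padberg, Van Roy, and Wolsey [1985]). In this paper we show that a closely related model behaves in the opposite way.

The model, called PI, was introduced by Miller, Nemhauser, and Savelsbergh [2003a] as a relaxation of multi-item lot-sizing with setup times. It is

$$\min \sum_{i=1}^P (p^ix^i+q^iy^i+h^is^i)\tag{1}$$

subject to

$$x^i+s^i\ge d^i,\quad i=1,\dots,P,\tag{2}$$
$$\sum_{i=1}^P (x^i+t^iy^i)\le c,\tag{3}$$
$$x^i\le (c-t^i)y^i,\quad i=1,\dots,P,\tag{4}$$
$$x^i,s^i\ge0,\quad i=1,\dots,P,\tag{5}$$
$$y^i\in\{0,1\},\quad i=1,\dots,P.\tag{6}$$

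Here $x^i$, $y^i$, and $s^i$ are the production, setup, and entering inventory of item $i$. Its demand is $d^i$, its setup time is $t^i$, and $c$ is the capacity. We write $X^{PI}$ for the feasible set. The inequalities

$$s^i+d^iy^i\ge d^i\tag{7}$$

are valid for $X^{PI}$, and we include them in the LP relaxation.

The items are *identical* if $t^i=t$ and $d^i=d$ for all $i$. The work closest to ours is Miller, Nemhauser, and Savelsbergh [2003b], which treats this case. It gives a polynomial algorithm and a compact extended formulation. It also shows that (7), the cover inequalities, and the reverse cover inequalities solve the problem by linear programming when $q>0$ and $h>0$. A complete description of the convex hull is left open in Miller et al. [2003a].

Results for neighboring sets suggest that only a few families are missing. Complete descriptions are known for 0–1 knapsacks with two weights (Weismantel [1996]) and for the integer single-node flow set with constant lower and upper bounds (Agra and Constantino [2006]). For continuous knapsack sets, the number of distinct coefficients of continuous variables in a facet is bounded in terms of the number of integer variables (Dash, Günlük, and Wolsey [2016]).

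We ask a question that does not seem to have been considered. *When the items are identical, which cones occur as the set of valid inequalities that are tight at a point?* The answer is that all pointed rational polyhedral cones occur, up to linear isomorphism. They occur already in the instances with $t$ even and

$$d=t+1,\qquad c=d(t+d),\qquad P=4t,$$

as soon as $t$ exceeds a polynomial in the encoding length of a system defining the cone. A list of the facets for identical items would therefore contain the list of vertices of every rational polytope.

Universality theorems are known for traveling salesman polytopes (Billera and Sarangarajan [1996]), three-way transportation polytopes (De Loera and Onn [2006]), and local marginal polytopes (Průša and Werner [2015]). They concern sets of feasible points. Ours concerns the valid inequalities of a polyhedron whose extreme points are easy to describe and whose only input is one integer. Likewise, the hardness of recognizing knapsack facets (Chen and Zhu [2022]) concerns a set over which optimization is hard, whereas optimization over our sets is easy.

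Three known ideas enter the proofs. We argue modulo the length of a production lot, as in the group relaxation of Gomory [1969]. We obtain coefficients from supporting lines of a lifting function, as in Gu, Nemhauser, and Savelsbergh [1999]. Finally, we reduce a linear system to elementary additions, as in the last two universality theorems above.

The paper is organized as follows. Section 2 introduces the instances and their normal cones. Section 3 derives a new family of valid inequalities, identifies normal cones that consist of such inequalities, and constructs facets with very large coefficients. Section 4 proves the universality result, draws consequences for separation, and treats zero setup times.

## 2. Basic polyhedral results

### 2.1. The instances

Throughout, $t\ge10$ is even and

$$n=t/2,\qquad d=t+1,\qquad L=t+d=2t+1,\qquad c=dL,\qquad P=4t.\tag{8}$$

We let $X_t$ be the set $X^{PI}$ for identical items with these data. We write $[l]=\{1,\dots,l\}$ and $e(S)=\sum_{r\in S}e_r$. The slacks of (3), (2), and (7) are denoted by

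$$u=c-\sum_i(x^i+t^iy^i),\qquad \rho^i=x^i+s^i-d^i,\qquad \nu^i=s^i+d^iy^i-d^i.$$

A feasible point is *lean* if $s^i=(d^i-x^i)^+$ for all $i$.

By Propositions 1, 4, and 6 of Miller et al. [2003a], $\operatorname{conv}(X_t)$ is full-dimensional, its extreme points are lean and integral, and its extreme rays are the unit directions of the variables $s^i$.

**Proposition 1.** *Linear optimization over $X_t$ takes polynomial time. Every facet of $\operatorname{conv}(X_t)$ is induced by an inequality with integer coefficients of absolute value at most $H=(3P)!\,c^{3P}=2^{O(P\log P)}$.*

*Proof.* Since $c=O(P^2)$, we can optimize over the lean integral points by dynamic programming on the items and the capacity used. These points have entries at most $c$, so the second statement follows from Cramer's rule. □

### 2.2. Normal cones

**Definition 1.** *For $z\in\operatorname{conv}(X_t)$, the **normal cone** $\mathcal N(z)$ is the set of affine functions $F$ such that $F\ge0$ on $X_t$ and $F(z)=0$.*

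The extreme rays of $\mathcal N(z)$ are exactly the facet-inducing inequalities that are tight at $z$.

We will obtain $z$ by averaging a list of points of $X_t$ and adding a list of rays $s^i$. A valid $F$ then lies in $\mathcal N(z)$ if and only if it vanishes at every listed point and has coefficient zero on every listed $s^i$.

## 3. New valid inequalities for PI

### 3.1. Residue inequalities

To motivate this family, note that an item producing exactly its demand uses $L$ units of capacity, and that $L$ divides $c$. Two setups without production use $L-1$ units. Modulo $L$, therefore, $2\sigma$ such empty setups leave $\sigma$ units over, while $L-2\sigma$ of them leave the capacity $\sigma$ units short. Our inequalities reward empty setups and charge for the deviation that they force.

We divide the items as follows.

- The first $L$ items form the set $B=[L]$.
- For each $k=1,\dots,n$, one further item has *type* $k$.
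- The remaining $3t/2-1>d$ items form the set $A$ and have type $0$.

The type of $i\notin B$ is denoted by $k(i)$. We also divide $B$ into the *groups*

$$\{1,2\},\dots,\{t-1,t\},\ \{t+1\},\ \{t+2,t+3\},\dots,\{L-1,L\},$$

and write $r\prec r'$ if $r$ is in an earlier group than $r'$. The initial segments of $B$ that are unions of groups are $[2k]$ and $[L-2k]$, for $0\le k\le n$.

**Definition 2.** *A vector $e\in\mathbb R^B$ is **admissible** if*

*(i) $e_r\ge e_{r'}$ whenever $r\prec r'$;*

*(ii) $e_t=e_{t+1}=0$;*

*(iii) $e([2k])=e([L-2k])$ for $k=0,\dots,n$.*

Given an admissible $e$, let $\Phi(k)=e([2k])$ for $k\le n$, and $\Phi(k)=\Phi(n)$ for $k>n$. This sequence is concave and nondecreasing, and $\Phi(0)=0$. For $0\le k\le n$, put

$$\beta_k=\Phi(k+1)-\Phi(k),\qquad \xi_k=\Phi(k)-k\beta_k.$$

Then $\beta_k,\xi_k\ge0$, $\xi_0=\beta_n=0$, and $\xi_k+\beta_k\sigma\ge\Phi(\sigma)$ for all integers $\sigma\ge0$. For $r\in B$, put

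$$\theta_r=\max\{2e(S)/|S| : r\in S\subseteq B,\ |S|\text{ even}\}.\tag{9}$$

We call a set that attains this maximum *optimal for* $r$.

**Lemma 2.** *We have $\theta_r\ge0$ for all $r\in B$. Let $S\subseteq B$, and let $\sigma$ be an integer with $2\sigma\equiv|S|\pmod L$. Then $e(S)\le\xi_k+\beta_k|\sigma|$ for all $k$. If $\sigma>0$ and $r\in S$, then also $e(S)\le\theta_r\sigma$.*

*Proof.* By (ii), an odd set containing $r$ can be made even, without changing its sum, by adding or removing one of $t,t+1$ other than $r$. Applying this to $B$, whose sum is zero, gives $\theta_r\ge0$. It also gives $e(S)\le\theta_rt$ whenever $r\in S$. This proves the last statement for $\sigma>t$. For $0<\sigma\le t$ we have $|S|=2\sigma$, and the statement follows from (9).

It remains to show that $e(S)\le\Phi(|\sigma|)$. If $|\sigma|\ge n$, this holds because $e([t])$ is the largest sum of any subset of $B$. Otherwise $|S|$ is $2|\sigma|$ or $L-2|\sigma|$, and it follows from (i) and (iii). □

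**Proposition 3.** (Residue Inequalities) *If $e$ is admissible, then*

$$F_e:=\beta_0u+\sum_{r\in B}(\theta_rx^r-e_ry^r)+\sum_{i\notin B}\big(\xi_{k(i)}y^i+\beta_{k(i)}(\rho^i+\nu^i)\big)\ge0\tag{10}$$

*is valid for $X_t$.*

*Proof.* Given a point of $X_t$, let $S=\{r\in B:y^r=1\}$ and

$$\sigma=u+\sum_{r\in B}x^r+\sum_{i\notin B}(x^i-dy^i).\tag{11}$$

Then $c=\sigma+t|S|+L\sum_{i\notin B}y^i$. Hence $\sigma$ is an integer, and $2\sigma\equiv|S|\pmod L$.

All terms of $F_e+e(S)$ are nonnegative. If $\sigma=0$, then $e(S)\le0$ by Lemma 2, and we are done.

Otherwise, consider the summands of (11) that have the same sign as $\sigma$. Their absolute values add up to at least $|\sigma|$. Each of them is either $u$ or belongs to an item that is set up. Moreover,

$$\rho^i+\nu^i\ge|\rho^i-\nu^i|=|x^i-dy^i|.$$

Among these summands, choose one whose slope $\beta_0$, $\theta_r$, or $\beta_{k(i)}$ is smallest. Accordingly, $F_e+e(S)$ is at least $\beta_0\sigma$, or $\theta_r\sigma$ with $r\in S$ and $\sigma>0$, or $\xi_{k(i)}+\beta_{k(i)}|\sigma|$. By Lemma 2, each of these is at least $e(S)$. □

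*Example 1.* Let $t=10$, so that $d=11$, $c=231$, and $P=40$. The following vector $e$ is admissible.

| $r$ | 1–3 | 4–7 | 8–14 | 15–18 | 19–21 |
|---|---|---|---|---|---|
| $e_r$ | 4 | 3 | 0 | −3 | −4 |
| $\theta_r$ | 8 | 15/2 | 6 | 21/4 | 5 |

Here $(\Phi(0),\dots,\Phi(5))=(0,8,15,21,24,24)$. The pairs $(\xi_k,\beta_k)$ in (10) are $(0,8)$, $(1,7)$, $(3,6)$, $(12,3)$, $(24,0)$, and $(24,0)$.

### 3.2. Normal cones of residue inequalities

**Definition 3.** *A **pattern** consists of a set $E$ of pairs $(r,r')$ with $r\prec r'$, including $(t,t+1)$, together with one or two even subsets of $B$ assigned to each $r\in B$ and containing $r$. Its **cone** $K$ is the set of admissible $e$ such that $e_r=e_{r'}$ for all $(r,r')\in E$ and every set assigned to $r$ is optimal for $r$.*

**Proposition 4.** *Given a pattern, we can compute in polynomial time a point $z\in\operatorname{conv}(X_t)$ such that $e\mapsto F_e$ is a linear bijection from $K$ onto $\mathcal N(z)$.*

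*Proof.* The map is linear on $K$, because a fixed set attains the maximum in (9) for each $r$. It is injective, because the coefficient of $y^r$ is $-e_r-\beta_0t$ and $e_{t+1}=0$.

For $S\subseteq B$, let $z(S,i,\alpha)$ be the following lean point. Item $i$ is set up and produces $\alpha$. The other items of $S$ are set up and produce nothing. The remaining capacity is filled exactly by items of $A\setminus\{i\}$ that produce $d$ each. No other item is set up.

In each use below, the capacity to be filled is a nonnegative multiple of $L$, so the point exists. We define $z$ by the following list.

(a) Lean points in which $d$ items of $A$ produce $d$ each and nothing else is set up. We choose $|A|$ of these $d$-sets whose incidence vectors span $\mathbb R^A$.

(b) For each item $i$ of type $k<n$ and each $\sigma\in\{k,k+1\}$, the points $z([2\sigma],i,d+\sigma)$ and $z([L-2\sigma],i,d-\sigma)$.

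(c) For the item $i$ of type $n$, the points $z([t],i,d+n)$, $z([t],i,d+n+L)$, and $z([t+1],i,d-n)$, and the ray $s^i$.

(d) A lean point in which items $1$ and $2$ have empty setups, $d-1$ items of $A$ produce $d$, and nothing else is set up. Here $u=1$.

(e) For each $(r,r')\in E$, a point of (b) whose set $S$ contains $r$ but not $r'$, with the roles of $r$ and $r'$ exchanged.

(f) For each $r\in B$, the ray $s^r$, and the point $z(S,r,|S|/2)$ for each set $S$ assigned to $r$.

Substitution and Proposition 3 show that $F_e\in\mathcal N(z)$ for all $e\in K$.

Conversely, let $F\in\mathcal N(z)$. For a suitable $\lambda$ we can write $F=\lambda u+\sum_iF_i$, where $F_i$ is an affine function of $(x^i,y^i,s^i)$ that vanishes at $(0,0,d)$. Put

$$f_i(\alpha)=F_i(\alpha,1,(d-\alpha)^+).$$

This function determines $F_i$. It is affine on $[0,d]$ and on $[d,\infty)$, and it is affine throughout if $s^i$ has coefficient zero.

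By (a), $f_i(d)=0$ for $i\in A$. Define $e_r=-f_r(0)$ for $r\in B$. Then

$$F(z(S,i,\alpha))=f_i(\alpha)-e(S\setminus\{i\}).$$

Let $\Psi(\sigma)=e([2\sigma])-e([L-2\sigma])$. For an item of type $k<n$, the points (b) determine both branches of $f_i$. The branches agree at $d$, which gives

$$(k+1)\Psi(k)=k\Psi(k+1).$$

By (c), the function $f_i$ of the item of type $n$ is constant and equals both $e([t])$ and $e([t+1])$. Hence $\Psi(n)=0$, and by downward induction $\Psi(k)=0$ for all $k$. Thus (iii) holds, and

$$f_i(\alpha)=\xi_{k(i)}+\beta_{k(i)}|\alpha-d|\quad\text{for all } i\notin B.$$

For any $r\prec r'$, the exchange described in (e) gives a feasible point at which $F=e_r-e_{r'}$. This proves (i) and the equations for $E$, and with them (ii). Point (d) gives $\lambda=\beta_0$.

Finally, for $r\in B$ the ray in (f) gives $f_r(\alpha)=\theta\alpha-e_r$ for some $\theta$. For every even $S\ni r$, the point $z(S,r,|S|/2)$ is feasible, so $\theta|S|/2\ge e(S)$. Equality holds for the assigned sets. Hence $\theta=\theta_r$ and the assigned sets are optimal. We conclude that $e\in K$ and $F=F_e$. □

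### 3.3. Gaps and thresholds

We next express the conditions defining $K$ in terms of the *gaps*

$$\gamma_j=e_j-e_{j+1}\quad(1\le j<L),\qquad \gamma'_j=\gamma_{L-j}\quad(1\le j\le t).$$

The gaps $\gamma_j,\gamma'_j$ with $j\le t$, together with $e_{t+1}=0$, determine $e$. We put $D_j=\gamma_j-\gamma'_j$ for $j\le t$, and $\gamma_0=D_{t+1}=0$.

The *thresholds* are $\tau_0=e_1$ and

$$\tau_l=\tfrac l2(e_l+e_{l+1})-e([l-1])\quad\text{for even } 2\le l<L.$$

Direct subtraction gives

$$\tau_{j-1}-\tau_{j+1}=\tfrac{j+1}2(\gamma_{j-1}+2\gamma_j+\gamma_{j+1})\quad\text{for odd }j.\tag{12}$$

For even $l$ with $2\le l\le r$, let $S(r,l)=[l-1]\cup\{r\}$. We also let $S(1,2)=\{1,2\}$, which is optimal for item $1$ whenever $e$ is nonincreasing.

**Lemma 5.** *(a) If $e_{t+1}=0$, then condition (iii) is equivalent to*

$$D_{j-1}+2D_j+D_{j+1}=0\quad\text{for all even }2\le j\le t.\tag{13}$$

*(b) If $l+2\le r$, then $e$ has the same average on $S(r,l)$ and $S(r,l+2)$ if and only if $e_r=\tau_l$.*

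*(c) If $e$ is nonincreasing, $l\le r$, and $\tau_{l-2}\ge e_r\ge\tau_l$, then $S(r,l)$ is optimal for $r$.*

*Proof.* Let $\psi_j=e_j+e_{L+1-j}$ for $j\le t$, and $\psi_{t+1}=\psi_{t+2}=0$. Condition (iii) says that $\psi_{j-1}+\psi_j=0$ for all even $j\le t$. The left side of (13) equals $(\psi_{j-1}+\psi_j)-(\psi_{j+1}+\psi_{j+2})$. This proves (a).

For even $l$, put $\mu_l=(e([l-1])+e_r)/l$. Then

$$l(l+2)(\mu_{l+2}-\mu_l)=2(\tau_l-e_r),$$

which proves (b). If $e$ is nonincreasing, then $\mu_l$ bounds the average of every $l$-set containing $r$. The thresholds are nonincreasing by (12), so the hypothesis of (c) makes $\mu_l$ the largest of these bounds. □

We use two operations to build patterns.

- To *tie* item $r$ to $l$, we assign both $S(r,l)$ and $S(r,l+2)$ to $r$. This forces $e_r=\tau_l$. If $e$ is nonincreasing and $e_r=\tau_l$, both sets are indeed optimal.
- To *close* a gap, we force it to be zero by means of $E$. A gap $\gamma_j$ with even $j\le t$ joins two groups, so it can be closed directly. A gap $\gamma_j$ with odd $j<t$ can be closed if $\gamma_{j-1}$ or $\gamma_{j+1}$ is closed, by adding the pair $(j-1,j+1)$ or $(j,j+2)$. The same applies to the gaps $\gamma'_j$.

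**Proposition 6.** *Let $m\ge2$, and let $3\le j_1<\dots<j_m\le t-3$ be odd integers with $j_{k+1}-j_k\ge4$. Define $e$ by $e_{t+1}=0$ and $\gamma'_j=\gamma_j$ for $j\le t$, where*

$$\gamma_{j_1}=1,\qquad\gamma_{j_2}=j_1,\qquad\gamma_{j_{k+1}}=(j_k+1)\gamma_{j_k}\quad(2\le k<m),\tag{14}$$

*and all other $\gamma_j$ with $j\le t$ are zero. Then $F_e\ge0$ induces a facet of $\operatorname{conv}(X_t)$.*

*Proof.* Close all gaps except $\gamma_{j_k}$ and $\gamma'_{j_k}$. Assign $S(r,2)$ to $r\le j_1$, and $S(r,j_k+1)$ to $j_k<r\le j_{k+1}$, where $j_{m+1}=L$. For $k\ge2$, also tie $j_k+1$ to $j_k-1$.

For a member of $K$, (13) gives $D=0$. By (12), the ties read

$$\sum_{l\le k}\gamma_{j_l}=\sum_{l<k}(j_l+1)\gamma_{j_l},\qquad k=2,\dots,m.$$

Hence every member of $K$ is a nonnegative multiple of $e$.

Conversely, $e$ is admissible, is nonincreasing, and satisfies the ties. The hypothesis of Lemma 5(c) is immediate from (12) for $2\le r\le j_m$. The last tie gives $\tau_{j_m-1}=0$ and $e_1\ge2(e_1-\gamma_{j_m})$. Thus for $r>j_m$,

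$$\tau_{j_m-1}=0\ge e_r\ge-e_1\ge-(j_m+1)\gamma_{j_m}=\tau_{j_m+1}.$$

So $K$ is the ray spanned by $e$, and Proposition 4 completes the proof. □

*Example 1 (continued).* The vector $e$ is obtained from $j_1=3$ and $j_2=7$, so its residue inequality induces a facet.

Now take $j_k=4k-1$ and $m=\lfloor(t-2)/4\rfloor$. Each gap is the difference of two coefficients of $y$ variables, and $\gamma_{j_m}/\gamma_{j_1}\ge(m-1)!$. The resulting facet therefore has $\Theta(P)$ distinct coefficients. Any integer inequality inducing it has a coefficient of size $2^{\Omega(P\log P)}$, which matches the bound of Proposition 1 up to the constant in the exponent.

## 4. Universality of the normal cones

For an integer matrix $M$, let $C(M)=\{v\ge0:Mv=0\}$. We will realize $C(M)$ first as the solution set of a system of a very restricted form, and then as the cone of a pattern.

### 4.1. Programs

To motivate the form, observe that (13) carries a value along the odd positions with alternating sign, and that a nonzero gap at an even position changes this value. Thus (13) acts as an accumulator.

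By (12), ties can copy a gap at an odd position $j$ to a later position, multiplied by $j+1$. If we copy the same value from positions $j$ and $j+4$ and subtract, the dependence on $j$ disappears. The accumulator can therefore read its own earlier values, provided that it reads them in order.

**Definition 4.** *A **program** of length $N$ is a system in variables $\eta_1,\dots,\eta_N\ge0$, with $\eta_0=0$. Each **cell** $i\in[N]$ has one of the instructions*

$$\eta_i=\eta_{i-1},\qquad\eta_i\ge\eta_{i-1},\qquad\eta_i\le\eta_{i-1},\qquad\eta_i=\eta_{i-1}\pm8\eta_{\pi(i)}.$$

*Cells of the last kind are **reads**. We require that $1\le\pi(i)<i$ and that $\pi$ is strictly increasing on the reads. Some cells, including $N$, are in addition fixed to zero. The first instruction is $\eta_1\ge\eta_0$, and there is at least one read.*

*Let $i^+$ be the first read after $i$, or $N+1$ if there is none. The program is **balanced** if every solution satisfies $\eta_j\le256\eta_1$ for all $j<0^+$, and $\eta_j\le256\eta_{\pi(i)}$ for every read $i$ and all $j<i^+$.*

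**Lemma 7.** *Given $M$, we can construct in polynomial time a balanced program and a linear bijection from $C(M)$ onto its solution set. Under this bijection, each $v_j$ is the difference of the values of two fixed cells.*

*Proof.* See Appendix A.

### 4.2. From programs to patterns

**Proposition 8.** *Given a balanced program of length $N$ and an even $t\ge1300N+2$, we can construct a pattern whose cone $K$ is linearly isomorphic to the solution set of the program. Each $\eta_i$ equals a fixed gap of $e$. The pattern and the isomorphism can be computed in time polynomial in $t$.*

*Proof. The pattern.* Put $o_i=1280N+20(i-1)$ for $i=1,\dots,N+1$. Let $a_i=o_i+2$ if cell $i$ is a subtracting read or has the instruction $\eta_i\le\eta_{i-1}$. Let $a_i=o_i$ otherwise, and also for $i=N+1$. For a read $i$, put $b_i=o_{\pi(i)}+8$. Put $b_{N+1}=a_{N+1}-2$.

Cell $i$ *owns* the odd positions $j$ with $a_i<j<a_{i+1}$, except that a read does not own $a_i+1$. Let $\chi_j=1$ if $j\equiv1\pmod4$, and $\chi_j=-1$ if $j\equiv3\pmod4$.

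We leave the following gaps open.

1. At a position $j$ owned by a cell that is not fixed to zero: $\gamma_j$ if $\chi_j=1$, and $\gamma'_j$ if $\chi_j=-1$.
2. For a cell $i$ whose instruction is an inequality: $\gamma'_{a_i}$.
3. For a read $i$: $\gamma_{a_i}$, $\gamma'_{a_i+1}$, and $\gamma_{a_i+2}$.
4. For $i$ a read or $i=N+1$: both $\gamma_{a_i-1}$ and $\gamma'_{a_i-1}$. We call $a_i-1$ a *spill position*.

We close all other gaps, except $\gamma_{a_i+1}$ for reads $i$. This is possible, because every odd gap to be closed has a closed even neighbor.

We assign sets as follows.

- For $i$ a read or $i=N+1$, tie $a_i$ to $b_i$.
- For a read $i$, tie $a_i+1$ and $a_i+2$ to $b_i+4$, and tie $a_i+3$ to $b_i+8$. Assign $S(r,b_i+10)$ to each $r$ with $a_i+3<r<a_{i^+}$.
- Assign $S(r,2)$ to $r\le o_1+1$, assign $S(r,o_1+2)$ to $o_1+1<r<a_{0^+}$, and assign $S(r,a_{N+1})$ to $r>a_{N+1}$.

These sets are defined, since $b_i\le a_i-12$ for every read.

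*From $K$ to the program.* Let $e\in K$, and define $\eta_i=\gamma_{o_i+9}$. Since $\gamma_{o_i+8}$ is closed, $\eta_i=e_{o_i+8}-e_{o_i+10}\ge0$. If cell $i$ is fixed to zero, then $\eta_i=0$.

Both gaps are closed at each even position lying between two positions owned by the same cell. Hence (13) gives

$$D_j=\chi_j\eta_i\quad\text{for every } j \text{ owned by cell } i.\tag{15}$$

Also $D_j=0$ for $j<a_1$ and for $j\ge a_{N+1}$.

Suppose that cell $i$ is not a read. Then (13) at $a_i$ says

$$2\gamma'_{a_i}=\begin{cases}\eta_i-\eta_{i-1}&\text{if }a_i=o_i,\\ \eta_{i-1}-\eta_i&\text{if }a_i=o_i+2.\end{cases}\tag{16}$$

The gap $\gamma'_{a_i}$ is nonnegative by (i), and it is closed if the instruction is an equation. So the instruction holds.

Suppose that cell $i$ is a read, and write $a=a_i$ and $b=b_i$. Among $\gamma_b,\dots,\gamma_{b+10}$, the gaps at $b+1$, $b+5$, and $b+9$ equal $\eta_{\pi(i)}$, and the others are zero. By (12),

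$$\begin{aligned}\tau_b-\tau_{b+4}&=(b+2)\eta_{\pi(i)},\\ \tau_{b+4}-\tau_{b+8}&=(b+6)\eta_{\pi(i)},\\ \tau_{b+8}-\tau_{b+10}&=(b+10)\eta_{\pi(i)}.\end{aligned}\tag{17}$$

The ties and (13) at $a$ now give

$$\gamma_a=(b+2)\eta_{\pi(i)},\quad\gamma_{a+1}=0,\quad\gamma_{a+2}=(b+6)\eta_{\pi(i)},\quad\gamma'_{a+1}=D_{a-1}+2\gamma_a.\tag{18}$$

Then (13) at $a+2$ becomes $D_{a+3}=D_{a-1}-8\eta_{\pi(i)}$. We have $\chi_{a+3}=\chi_{a-1}$, and this sign is $-1$ for an adding read and $1$ for a subtracting read. By (15), the instruction holds. Thus $\eta$ solves the program.

Equations (15), (16), and (18) determine all gaps from $\eta$, except those at spill positions. There, with $a=a_i$, the tie $e_a=\tau_{b_i}$ gives

$$\gamma_{a-1}=(\tau_0-\tau_{b_i})-\sum_{j<a-1}\gamma_j,\qquad\gamma'_{a-1}=\gamma_{a-1}-D_{a-1}.\tag{19}$$

By (12), $\tau_0-\tau_{b_i}$ involves only gaps $\gamma_j$ with $j\le b_i<a-1$. Hence $\eta$ determines $e$ by a linear recursion, which can be evaluated in polynomial time.

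*From the program to $K$.* Given a solution $\eta$, set the closed gaps to zero, define the others by (15), (16), (18), and (19), and put $e_{t+1}=0$. The calculations above show that (13), (17), and the equations of all ties hold. By Lemma 5, it remains to show that all gaps are nonnegative and that the sets not arising from ties satisfy the hypothesis of Lemma 5(c).

Balance gives

$$\gamma'_{a_i+1}\ge2(b_i+2)\eta_{\pi(i)}-\eta_{i-1}\ge0$$

for each read $i$. So only the gaps at spill positions could be negative. We treat them in increasing order.

Let $i$ be a read. Write $a=a_i$, $b=b_i$, and $a^+=a_{i^+}$, and assume that $\gamma_j\ge0$ for all $j<a^+-1$. The quantity

$$R=|D_{a^+-1}|+\sum_{j=a+3}^{a^+-2}\gamma_j$$

is a sum of at most $5N$ values of cells preceding $i^+$. By balance and (17),

$$R\le1280N\eta_{\pi(i)}\le\tau_{b+8}-\tau_{b+10}.$$

Since $e_{a+3}=\tau_{b+8}$, it follows that

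$$\tau_{b+8}\ge e_r\ge\tau_{b+10}+|D_{a^+-1}|\quad\text{for }a+3\le r<a^+.$$

This is the required condition for the sets $S(r,b+10)$. Moreover, $b_{i^+}\ge b+10$, so $e_{a^+}=\tau_{b_{i^+}}\le\tau_{b+10}$. Hence $\gamma_{a^+-1}\ge|D_{a^+-1}|$, and both gaps at this spill position are nonnegative.

The induction starts with the same argument for $i=0$, with $a+3$, $b+8$, and $\eta_{\pi(i)}$ replaced by $o_1+1$, $o_1$, and $\eta_1$. Here we use

$$e_{o_1+1}=\tau_{o_1},\qquad \tau_{o_1}-\tau_{o_1+2}=(o_1+2)\eta_1.$$

The items $r\le o_1+1$ satisfy $e_r=\tau_0=\tau_2$.

Finally, let $a=a_{N+1}$. Then $\tau_{a-2}=e_a=0$. Since $\gamma_{a-2}=0$, summing (12) gives

$$e_1=\tau_0-\tau_{a-2}=\sum_{j\le a-3}(j+1)\gamma_j\ge2(e_1-\gamma_{a-1}).$$

Hence $\tau_a=-a\gamma_{a-1}\le-e_1$. Condition (iii) and $\gamma_1=\gamma'_1=0$ give $e_L=-e_1$. Therefore $\tau_{a-2}\ge e_r\ge\tau_a$ for all $r>a$, and $e\in K$. □

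Combining Lemma 7 with Propositions 8 and 4 gives our main result.

**Proposition 9.** (Universality) *For every integer matrix $M$ there is a number $t_M$, bounded by a polynomial in the encoding length of $M$, with the following property. For every even $t\ge t_M$, we can compute in time polynomial in $t$ and the encoding length of $M$ a point $z\in\operatorname{conv}(X_t)$ and a linear bijection $v\mapsto F^v$ from $C(M)$ onto $\mathcal N(z)$. Each $v_j$ is a fixed signed sum of four coefficients of $y$ variables in $F^v$.*

Every nonempty rational polytope is affinely isomorphic to one of the form $Q=\{v\ge0:Gv=g\}$ with integer data. For $M=[G,-g]$, the cone $C(M)$ is the cone over $Q$. Thus $Q$ is affinely isomorphic to a cross-section of $\mathcal N(z)$, and its vertices correspond one-to-one to the facets of $\operatorname{conv}(X_t)$ through $z$.

The coefficients of $y^r$, $r\in B$, in these facets are negative. This explains why they are not needed under the cost conditions of Miller et al. [2003b].

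### 4.3. Consequences for separation

By Proposition 1 and the equivalence of optimization and separation (Grötschel, Lovász, and Schrijver [1988]), one violated facet can be found in polynomial time. Slightly more demanding tasks are hard.

**Proposition 10.** *Let the input consist of $t$ and one or two rational points of the LP relaxation of $X_t$.*

*(a) It is $\mathcal{NP}$-complete to decide whether some facet-inducing inequality is violated by both of two given points.*

*(b) It is $\#\mathcal P$-hard to count the facets violated by a given point.*

*(c) Given a point and a list of facets that it violates, it is $\mathcal{NP}$-complete to decide whether it violates another.*

*Proof.* Problems (a) and (c) are in $\mathcal{NP}$. Indeed, by Proposition 1 a facet has polynomial size and its validity can be tested, and tight extreme points and rays certify its dimension.

Apply Proposition 9 to a matrix $M$, and fix a coordinate $j$. There is an integer vector $\zeta$ with $\|\zeta\|_1\le4$ such that $F^v(z+\zeta)=v_j$ for all $v\in C(M)$. Let $\kappa$ be the number of points averaged to form $z$, and put

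$$z_j=z-\zeta/(4H\kappa).$$

A valid inequality with integer coefficients bounded by $H$ that is not tight at $z$ has slack at least $1/\kappa$ there. It therefore holds at $z_j$. Consequently, *the facets violated by $z_j$ correspond exactly to the extreme rays of $C(M)$ with $v_j>0$.*

The point $z_j$ lies in the LP relaxation. To see this, note that a nonzero admissible $e$ has $\beta_0>0$, so $F_e$ involves $s^i$ for every $i\in A$. Each constraint of the relaxation involves at most one inventory variable, so none of them is tight at $z$.

Now let $M$ be the node-arc incidence matrix of a digraph. The extreme rays of $C(M)$ are its simple directed cycles. Deciding whether such a cycle contains two given arcs is $\mathcal{NP}$-complete, being a form of the directed two disjoint paths problem (Fortune, Hopcroft, and Wyllie [1980]). This proves (a).

Counting the cycles through a given arc amounts to counting the simple paths between two nodes, which is $\#\mathcal P$-hard (Valiant [1979]). This proves (b).

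For (c), give the arcs integer weights $\omega$, and add a variable $v_0\ge0$ and the equation $\omega v+v_0=0$. The extreme rays with $v_0>0$ are the negative cycles. Given a list of negative cycles of a digraph, it is $\mathcal{NP}$-complete to decide whether there is another (Khachiyan, Boros, Borys, Elbassioni, and Gurvich [2008]). □

### 4.4. Zero setup times and two demands

Positive costs do not remove these difficulties once a second demand value is allowed. Let $X'_t$ be the set $X^{PI}$ with $P$ and $c$ as in (8), all setup times zero, demand $t$ for the items of $B$, and demand $L$ for the other items.

**Proposition 11.** *Propositions 9 and 10 hold with $X'_t$ in place of $X_t$. Moreover, every facet in the normal cones constructed there belongs to every finite system of valid inequalities that solves PI over $X'_t$ by linear programming for all costs with $q>0$ and $h>0$.*

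*Proof.* The facts of Section 2 hold for $X'_t$ with the same proofs. With the slacks $u,\rho^i,\nu^i$ taken for the new data, replace (10) by

$$F'_e:=\beta_0u+\sum_{r\in B}(\theta_r\rho^r+\beta_0\nu^r-e_ry^r)+\sum_{i\notin B}\big(\xi_{k(i)}y^i+\beta_{k(i)}(\rho^i+\nu^i)\big)\ge0.$$

The proof of Proposition 3 applies with $\sigma=u+\sum_i(x^i-d^iy^i)$. The only new case is a negative summand from $B$. It has slope $\beta_0$, and $\beta_0|\sigma|\ge e(S)$ by Lemma 2.

In the proof of Proposition 4, replace each point by the lean point of $X'_t$ with the same setups and with production $x^i+ty^i$. For $r\in B$, the function $f_r$ is now automatically affine on $[t,\infty)$. The old argument, with $e_r=-f_r(t)$, determines it there without the ray $s^r$.

In place of that ray we list one more lean point. Omit from $B$ two of its last three items, both different from $r$. Let $r$ produce $t-1$ and let the other remaining items of $B$ produce $t$. They use $(L-2)t-1=(t-1)L$ units, and we fill the capacity with items of $A$.

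In the patterns of Proposition 8, the gaps $\gamma_1,\gamma'_1,\gamma'_2$ are closed. So the two omitted entries of $e$ both equal $-e_1$, and the other entries sum to $2e_1=\beta_0$. The new point is therefore tight for $F'_e$, and it forces $f_r(t-1)=\beta_0-e_r$. This determines the branch of $f_r$ on $[0,t]$.

Thus $e\mapsto F'_e$ is a linear bijection from $K$ onto a normal cone. The coefficient of $y^r$ is $\beta_0t-e_r$ for $r\in B$, so the gaps are again differences of coefficients. The proofs of Propositions 9 and 10 now apply unchanged.

For $e\ne0$, all $y$ variables have positive coefficients in $F'_e$, and all $s$ variables have nonnegative ones. A finite valid system that omits the facet $F'_e\ge0$ has a solution with $F'_e<0$. For small $\varepsilon>0$, the objective $F'_e+\varepsilon\sum_is^i$ is still negative at that solution, although it is nonnegative on $X'_t$. This objective has $q>0$ and $h>0$. □

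## 5. Conclusions and future directions

For identical items and positive setup and holding costs, three families of inequalities solve PI. We have shown that neither assumption can be dropped. Without the sign condition on the setup costs, or with a second demand value, the necessary facets encode every rational polytope.

We have not given a complete linear description for identical items, and our results do not exclude an implicit or redundant one. They do show that singling out the facets, even those through one point, includes the vertex enumeration problem for arbitrary rational polytopes.

Our instances use $d=t+1$ with $t$ growing. It would be interesting to know whether the facets fall into finitely many simple families when $t$ and $d$ are fixed and only $P$ and $c$ vary. The construction also relies on items that can produce both more and less than their demand. Whether the face on which (2) holds at equality is universal remains open.

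## Appendix A: Proof of Lemma 7

*A normal form.* Move the negative terms of each equation of $Mv=0$ to the right side, and expand the coefficients in binary. Introduce variables for the multiples $2^kv_j$, obtained by doubling, and for the partial sums on both sides. A variable forced to zero by $v_a+v_a=v_a$ expresses empty sums and the equality of two variables.

This gives an isomorphic cone of polynomial size, with nonnegative variables that include the original ones, and with equations of the form $v_a+v_b=v_f$ only. Now add the partial sums of all these variables, and call the total $v_*$. Every variable is then at most $v_*$.

Substitute $w_0=v_*$ and $w_a=v_a+v_*$ for every variable $v_a$. We obtain an isomorphic system in $w\ge0$, with constraints of the forms

$$w_a\ge w_0,\qquad w_a+w_b=w_f+w_0,\qquad w_0+w_0=w_*.\tag{20}$$

Its solutions satisfy $w_0\le w_a\le2w_0$, and $v_a=w_a-w_0$.

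*Rows and gates.* The program consists of consecutive *rows* $0,1,2,\dots$. Some cells of each row are its *outputs*. Row $g+1$ reads every output of row $g$ once, in order, so $\pi$ is strictly increasing. We divide the values in row $g$ by $8^g$. After this scaling, a read simply adds or subtracts an output of the previous row.

A row is a sequence of *gates*. A gate starts with a cell having the instruction "$\ge$", continues with reads, and ends with a cell that has the instruction "$\le$" and is fixed to zero. Its first cell is therefore free unless we fix it to zero, and its final cell imposes no condition. We can duplicate any output by inserting a cell with the instruction "$=$".

Row $0$ has one gate without reads for each variable of (20). It outputs the list $w$, beginning with $\eta_1=w_0$. Later rows use the following gates, in which $\alpha,\alpha',\dots$ are consecutive outputs of the previous row.

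- *Copy, sum, difference.* Fix the first cell to zero. Read $+\alpha$, or $+\alpha,+\alpha'$, or $+\alpha,-\alpha'$, and output the last read.
- *Reverse difference.* Leave the first cell free, read $+\alpha,-\alpha'$, and fix the last read to zero. Output the first cell, whose value is $\alpha'-\alpha$.
- *Inequality test.* Use a difference gate without an output. It imposes $\alpha\ge\alpha'$.
- *Equation test.* Fix the first cell to zero, add two values, subtract one or two values, and fix the last read to zero. There is no output.

Two adjacent entries of the list can be exchanged through their sum, a standard device, in three rows:

$$(\alpha,\alpha')\to(\alpha,\alpha,\alpha',\alpha')\to(\alpha,\ \alpha+\alpha',\ \alpha+\alpha',\ \alpha')\to(\alpha',\alpha).$$

The last step uses a reverse difference followed by a difference. All other entries are passed on by copy gates.

For each constraint of (20) in turn, we duplicate the entries that it involves, move the duplicates to the end of the list in the required order, and apply the appropriate test. The resulting program has polynomial length.

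*Correctness.* The outputs $w$ of row $0$ determine all cells linearly, and the tests force $w$ to satisfy (20). Conversely, if $w$ satisfies (20), then all the resulting scaled values lie in $[0,4w_0]$, so they form a solution. The solution set is thus linearly isomorphic to $C(M)$. Each $v_j=w_j-w_0$ is a difference of two cells of row $0$.

*Balance.* Every scaled output is an entry of $w$ or a sum of two entries, so it is at least $w_0$. Every row after row $0$ contains a read. If a read $i$ lies in row $g+1$, then all cells $j<i^+$ lie in rows up to $g+2$. Hence

$$\eta_j\le4\cdot8^{g+2}w_0=256\cdot8^gw_0\le256\,\eta_{\pi(i)}.$$

The cells before the first read lie in rows $0$ and $1$, so their values are at most $32w_0\le256\eta_1$. □
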